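\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Cc}{\mathcal{C}}

\begin{document}

\title{Removing the Logarithm from Dirichlet-Neumann Preconditioning\\ of Elliptic Problems with High Contrast Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We study nonoverlapping domain decomposition for conforming P1 discretizations of diffusion problems. The subdomains are unions of elements of a shape regular coarse mesh, and across each interface the ratio of the smaller coefficient to the larger one is at most $\epsilon\le1$. For planar red-black partitions with the larger coefficient on the black side, the known condition number bound of the Dirichlet-Neumann algorithm is $1+C\epsilon(1+\log(H/h))^2$. We add to the algorithm solves on disjoint vertex patches and a bounded number of coarse unknowns per interface vertex. If the coefficient varies by a bounded factor in each subdomain, the bound becomes $1+C\epsilon$ on every shape regular refinement of the coarse mesh, graded or not. The red-black structure can be dropped when $\epsilon$ is below a threshold independent of the mesh sizes. For meshes that are quasi-uniform on each coarse element, the same bounds hold in three dimensions with $O(H/h)$ coarse unknowns per interface face. On the square checkerboard with a quasi-uniform mesh and large $H/h$, we show that no correction of bounded rank per cross point removes the logarithm, and that the unmodified Robin-Robin algorithm, with suitable parameters, has condition number $1+\Theta(\epsilon\log^2(H/h))$.

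\medskip
\noindent{\bf Keywords:} Diffusion problem, High contrast, Domain decomposition, Cross points, Hardy inequality.

\section{Introduction}

Diffusion in composite and porous materials leads to elliptic equations whose coefficients jump by many orders of magnitude. Many nonoverlapping domain decomposition methods converge at a rate independent of such jumps, see \cite{MB,TW}. Some even become faster as the jumps grow. Gander and Dubois \cite{GD} showed this for optimized Schwarz methods with two subdomains, and Liu and Xu \cite{LX} for a Robin-type method on a red-black partition. An algebraic preconditioner that exploits high contrast is analyzed in \cite{AGKS}.

The closest results are the following. Let $\epsilon\le1$ be the ratio of the coefficients, and let $H$ and $h$ be the coarse and fine mesh sizes. Na and Xu \cite{NX} obtained the convergence rate $O(\epsilon)$ for the Dirichlet-Neumann (D-N) and Robin-Robin (R-R) algorithms with two subdomains. For a planar checkerboard with many subdomains they proved
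\begin{equation}\label{old}
\kappa_{DN}\le1+C\epsilon\Big(1+\log\frac Hh\Big)^2,\qquad
\kappa_{RR}\le C\Big(1+\epsilon\Big(1+\log\frac Hh\Big)^2\Big).
\end{equation}
Recently Liang, Ma, Wu and Xu \cite{LMWX} extended the first bound, by means of a new coarse space, to arbitrary red-black colourings of a square grid. The logarithm is present there as well.

This logarithm matters. At a cross point of a square checkerboard, the leading singular solution is homogeneous of degree $s=\frac4\pi\arctan\sqrt\epsilon$, see \cite{Kellogg}. Of its energy in the disc of radius $H$, the fraction $(h/H)^{2s}$ lies in the disc of radius $h$. This fraction is small only if $\epsilon\log^2(H/h)$ is large. Hence the first bound in \eqref{old} is close to one only on meshes that do not resolve the singularity.

In this paper we recover the two-subdomain behaviour in the presence of cross points. We combine the D-N sweep with Dirichlet solves on disjoint patches around the interface vertices and with a coarse problem that has a bounded number of unknowns per vertex (three on the square checkerboard). Our main result, Theorem \ref{main}, gives
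\begin{equation}\label{new}
\kappa\le1+C\epsilon
\end{equation}
for planar red-black partitions, provided the coefficient is larger on the black side and varies by a bounded factor in each subdomain. The subdomains may be arbitrary unions of coarse triangles, and the fine mesh may be any shape regular refinement of the coarse one. No quasi-monotonicity is assumed and no eigenvalue problem is solved. With $p$ ordered colours in place of two, the bound is $(1+C\epsilon)^{p-1}$. If $\epsilon$ is below a fixed threshold, \eqref{new} holds with $C$ independent of $p$, so that no red-black structure is needed. Theorem \ref{main3} gives the same bounds in three dimensions, and for coefficients with arbitrary variation inside the subdomains. It needs a mesh that is quasi-uniform on each coarse element, and a larger coarse space.

Some change of the algorithm is unavoidable. On the square checkerboard with a quasi-uniform mesh, we prove that the first bound in \eqref{old} is sharp for large $H/h$, and that it stays sharp after any correction of bounded rank per cross point (Theorem \ref{lower}). In the same setting we replace the leading constant $C$ in the second bound by $1$, without changing the R-R algorithm, and show that the resulting bound is sharp (Theorem \ref{rr}). A preconditioner without logarithm for the R-R system is given in Corollary \ref{cor}.

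Several of our ingredients are known. The hybrid form of the preconditioner is that of balancing \cite{MB}. The device of enforcing a constraint by putting a Neumann solution into the coarse space is used in \cite{LMWX}, and is related to the coarse spaces of BDDC \cite{Dohrmann}. Vertex solves that remove logarithms go back to Smith \cite{Smith}. Constraints on small pieces of the interface are used in \cite{BMN}, and coarse meshes refined towards cross points in \cite{SVZ}. A different repair of the D-N method at a cross point, based on symmetry, is given in \cite{CG}. Our lower bounds use logarithmic test functions in the spirit of \cite{BS}, and our decay estimate uses the hole-filling technique of Widman \cite{Widman}. The new step is the following. The patch solves, together with one flux constraint for each local maximum of the coefficient around a vertex, force the output of the D-N sweep to satisfy a Hardy inequality uniformly in the mesh. This removes the logarithm and keeps both the leading constant $1$ and the factor $\epsilon$. We do not treat Crouzeix-Raviart elements or unresolved interfaces, which are considered in \cite{LMWX}, and we report no numerical experiments.

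Section 2 describes the problem and the algorithms. Section 3 determines the effect of the cross points on the uncorrected algorithms. Section 4 constructs the corrected preconditioners, estimates their condition numbers and discusses their implementation.

\section{Model problem and domain decomposition algorithms}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polygon or polyhedron. We consider
\begin{equation}
-\nabla\cdot(\nu\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $\nu>0$ and $\nu,1/\nu\in L^\infty(\Omega)$. Let $\mathcal T_H$ be a simplicial mesh of $\Omega$ and $\mathcal T_h$ a refinement of it. Both are conforming and shape regular. Neither is assumed to be quasi-uniform unless we say so. Let $W\subset H_0^1(\Omega)$ be the P1 space on $\mathcal T_h$, $I_h$ the nodal interpolation, and $\varphi_x$ the nodal basis function of a node $x$.

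Each coarse element has a colour $j\in\{1,\dots,p\}$, and at least two colours occur. The elements of colour $j$ form the region $\Omega_j$. Its components, with elements joined through faces, are the subdomains. (For $d=2$, a face is an edge.) An \emph{interface face} $e$ is a face shared by coarse elements $K_e^-$ and $K_e^+$, where $K_e^+$ has a higher colour than $K_e^-$. Let $\Gamma$ be the union of the interface faces and $\Cc$ the union of their relative boundaries $\partial e$. A point common to two subdomains lies either in $\Cc$ or inside an interface face. For $d=2$, $\Cc$ is a finite set of vertices that contains all cross points. Throughout the paper we assume that, for some $0<\epsilon\le1$,
\begin{equation}\label{A}
\sup_{K_e^-}\nu\le\epsilon\inf_{K_e^+}\nu\qquad\text{for every interface face }e.
\end{equation}
A red-black partition is the case $p=2$, with $\Omega_R=\Omega_1$ and $\Omega_B=\Omega_2$. For a general partition, one may number the subdomains by increasing $\inf\nu$ and use these numbers as colours.

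Constants denoted by $C$ depend only on the shape regularity of the two meshes, and on the quasi-uniformity constant or the constant $\Lambda$ in \eqref{B} where these are assumed. In particular, they do not depend on $\epsilon$, on $p$, on the mesh sizes, or on the number and shapes of the subdomains.

Set
\[
a_j(u,v)=\int_{\Omega_j}\nu\nabla u\cdot\nabla v,\qquad a=\sum_ja_j,
\]
and let $A:W\to W'$ be the operator of $a$. We need the spaces
\[
W_\Delta=\{v\in W:\ v=0\text{ on }\Cc\},\qquad
U_j=\{v\in W_\Delta:\ v=0\text{ on }\Omega_i\text{ for }i>j\},\qquad
W_j=U_j|_{\Omega_j}.
\]
Thus $W_j$ consists of the finite element functions on $\Omega_j$ that vanish on $\partial\Omega$, on $\Cc$, and on the faces shared with higher colours. Every subdomain touches $\Cc$, so $a_j$ is positive definite on $W_j$. A problem posed in $W_j$ splits into independent subdomain problems.

\begin{algorithm}[The Dirichlet-Neumann sweep]\label{sweep}
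Given $F\in W'$, compute $w=BF\in W_\Delta$ as follows.\\
{\bf Step 1.} For $j=1,\dots,p$, find $w_j\in W_j$ such that
\[
a_j(w_j,v)=F(v)-\sum_{i<j}a_i(w_i,v)\qquad\forall v\in U_j.
\]
{\bf Step 2.} For $j=p,\dots,1$, find $w$ on $\Omega_j$ which vanishes on $\partial\Omega\cup\Cc$, takes the values already computed on the faces shared with higher colours, and satisfies
\[
a_j(w,v)=a_j(w_j,v)\qquad\forall v\in W_j.
\]
\end{algorithm}

The right hand side in Step 1 vanishes on $U_{j-1}$, so it depends only on $v|_{\Omega_j}$. For $p=2$ the sweep consists of red Dirichlet solves, black Neumann solves and red Dirichlet solves again, with the values on $\Cc$ held at zero.

For $u\in W$, let $\Pi_ju$ be the $a_j$-orthogonal projection of $u|_{\Omega_j}$ onto $W_j$. Define
\begin{equation}\label{defb}
b(u,v)=\sum_ja_j(\Pi_ju,\Pi_jv)=\sum_ja_j(\Pi_ju,v),\qquad
\delta_j(u)=\min_{v\in W_j}a_j(u-v,u-v).
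\end{equation}
Then
\begin{equation}\label{pyth}
a(u,u)=b(u,u)+\sum_j\delta_j(u).
\end{equation}
The form $b$ is positive definite on $W_\Delta$: if $u\in W_\Delta$ and all $\Pi_ju$ vanish, then $u$ vanishes successively on $\Omega_p,\dots,\Omega_1$. In Algorithm \ref{sweep} we have $\Pi_jw=w_j$, and Step 1 with $j=p$ gives
\begin{equation}\label{BF}
b(BF,v)=F(v)\qquad\forall v\in W_\Delta.
\end{equation}

For a node $x\in\Cc\setminus\partial\Omega$, let $\psi_x\in W$ be the result of Step 2 with all $w_j=0$ and with the value $1$ instead of $0$ at $x$. Let $Z$ be the span of these functions. Then $W=W_\Delta\oplus Z$, and $b(z,\cdot)=0$ for $z\in Z$. Let $V_0$ be a space with $Z\subset V_0\subset W$, and define $Q_0:W'\to V_0$ by $a(Q_0F,v)=F(v)$ for all $v\in V_0$.

\begin{algorithm}[The corrected Dirichlet-Neumann preconditioner]\label{corr}
Given $F\in W'$, compute $MF$ as follows.\\
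{\bf Step 1.} $u_1=Q_0F$.\\
{\bf Step 2.} $u_2=u_1+B(F-Au_1)$.\\
{\bf Step 3.} $MF=u_2+Q_0(F-Au_2)$.
\end{algorithm}

In other words, $M=Q_0+(I-Q_0A)B(I-AQ_0)$. The space $V_0$ is chosen in Section 4.

Finally we recall the interface systems of \cite{NX}. Let $V_\Gamma=W|_\Gamma$ and $V_\Delta=W_\Delta|_\Gamma$, with the $L^2(\Gamma)$ inner product $\langle\cdot,\cdot\rangle$. Let $\pi_\Gamma:W\to V_\Gamma$ be the trace, and let $\pi_\Delta:W\to V_\Delta$ keep the nodal values on $\Gamma\setminus\Cc$. The symmetric operators $S$ on $V_\Gamma$ and $\widetilde S$ on $V_\Delta$ are given by
\[
\langle Sg,g\rangle=\min_{\pi_\Gamma v=g}a(v,v),\qquad
\langle\widetilde Sg,g\rangle=\min_{\pi_\Delta v=g}a(v,v).
\]
For $p=2$ we define $S_R,\widetilde S_R$ from $a_1$ and $S_B,\widetilde S_B$ from $a_2$ in the same way. Then $S=S_R+S_B$ and $\widetilde S\ge\widetilde S_R+\widetilde S_B$. For parameters $\gamma_R,\gamma_B>0$, the operator and the preconditioner of the R-R algorithm are
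\begin{equation}\label{defG}
G=P_{RR}-(\gamma_BI-S_R)(\gamma_RI+S_R)^{-1},\qquad
P_{RR}=(\gamma_BI+S_B)(\gamma_RI-S_B)^{-1}.
\end{equation}
The quantities in \eqref{old} are $\kappa_{DN}=\kappa(\widetilde S_B^{-1}\widetilde S)$ and $\kappa_{RR}=\kappa(P_{RR}^{-1}G)$, where $\kappa$ is the ratio of the extreme eigenvalues.

\section{Influence of cross points on condition numbers}

\subsection{Extension across an interface face}

We first reduce the estimate of $\delta_j$ to a Hardy inequality. Write $\rho_e(x)=\operatorname{dist}(x,\partial e)$.

\begin{lemma}\label{ext}
Let $e$ be an interface face, and let $v$ be a finite element function on $K_e^+$ that vanishes on $\partial e$. There is a finite element function $T_ev$ on $K_e^-$ that equals $v$ on $e$, vanishes on the other faces, and satisfies
\[
|T_ev|_{1,K_e^-}^2\le C\big(|v|_{1,K_e^+}^2+\|v/\rho_e\|_{0,K_e^+}^2\big).
\]
Consequently, for $w\in W_\Delta$,
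\begin{equation}\label{defect}
\delta_j(w)\le C\epsilon\sum_{e:\,K_e^-\text{ has colour }j}\Big(\inf_{K_e^+}\nu\Big)\big(|w|_{1,K_e^+}^2+\|w/\rho_e\|_{0,K_e^+}^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $K_e^-$, with $\lambda_0=0$ on $e$. Put $\lambda_*=\min_{i\ge1}\lambda_i$ and $\chi=(1-\lambda_0/\lambda_*)_+$. Away from $\partial e$, $\chi$ equals $1$ on $e$ and $0$ on the other faces. Where $\chi\neq0$ we have $\rho_e\le(\lambda_0+\lambda_*)\operatorname{diam}K_e^-\le2\lambda_*\operatorname{diam}K_e^-$. Hence $|\nabla\chi|\le C/\rho_e$.

The affine map $\Phi:K_e^-\to K_e^+$ that fixes $e$ pointwise is uniformly bi-Lipschitz. Therefore $\chi\,(v\circ\Phi)$ has the required boundary values and satisfies the required estimate. Let $T_ev$ be its Scott-Zhang interpolant on $K_e^-$. This interpolation preserves piecewise linear boundary values and is stable in the $H^1$ seminorm on shape regular meshes \cite{SZ}.

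For \eqref{defect}, extend the functions $T_ew$ by zero to $\Omega_j$. Then $w-\sum_eT_ew\in W_j$, and each coarse element carries at most $d+1$ terms. It remains to apply \eqref{defb} and \eqref{A}.
\end{proof}

The weighted term can be controlled by prescribing enough mean values.

\begin{lemma}\label{whitney}
Let $K=K_e^+$ have diameter $H$, and let $\mathcal T_h$ be quasi-uniform on $K$ with mesh size $h$. There is a set $\mathcal L_e$ of linear functionals, each a mean value over a subset of $K$, such that
\[
\|v/\rho_e\|_{0,K}\le C|v|_{1,K}
\]
for every finite element function $v$ that vanishes on $\partial e$ and is annihilated by $\mathcal L_e$. The set has at most $C(1+\log(H/h))$ elements if $d=2$, and at most $CH/h$ elements if $d=3$.
\end{lemma}

\begin{proof}
The function $\sigma=\rho_e+h$ is $1$-Lipschitz and at most $2H$ on $K$. Choose a maximal family of disjoint balls with centres $x_i\in K$ and radii $\sigma(x_i)/10$. The convex sets $O_i=\{x\in K:|x-x_i|<\sigma(x_i)/2\}$ cover $K$ with bounded overlap. On $O_i$ the function $\sigma$ is comparable to $\sigma(x_i)$, and $|O_i|\ge C^{-1}\sigma(x_i)^d$. So the number of sets is at most $C\int_K\sigma^{-d}$, which gives the stated counts.

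Let $\mathcal L_e$ consist of the mean values over the $O_i$. The Poincar\'e inequality on convex sets gives $\|v/\sigma\|_{0,K}\le C|v|_{1,K}$. This handles the region $\rho_e\ge h$. If $\rho_e(x)<h$, then $|v(x)|/\rho_e(x)$ is at most the maximum of $|\nabla v|$ over the points of $K$ within distance $h$ of $x$. By quasi-uniformity, the $L^2(K)$ norm of this maximum is at most $C|v|_{1,K}$.
\end{proof}

\subsection{The square checkerboard}

In this subsection $\Omega=(0,1)^2$ is divided into $J\times J$ alternately red and black squares of side $H=1/J$, where $J\ge2$. Each square consists of two coarse triangles, and $\mathcal T_h$ is quasi-uniform with largest diameter $h$. The coefficient takes the constant values $\nu_R\le\nu_B$. We write
\[
\epsilon=\nu_R/\nu_B,\qquad L=\log(H/h),\qquad N=(J-1)^2,
\]
so that $N$ is the number of cross points.

\begin{lemma}\label{spaces}
There is a constant $L_0$ with the following property. Let $m\ge1$ be an integer, $L\ge L_0m$ and $\ell=L/(4m)$. Then $V_\Delta$ has subspaces $V_+$ and $V_-$ of dimension $mN$, and $V_+$ has a norm $|\cdot|_*$, such that
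\begin{gather}
\langle S_Bg,g\rangle\le C\nu_B\ell|g|_*^2,\quad
\langle\widetilde S_Rg,g\rangle\ge C^{-1}\nu_R\ell^3|g|_*^2,\quad
\langle g,g\rangle\le C|g|_*^2\qquad\forall g\in V_+,\label{plus}\\
\langle\widetilde S_Bg,g\rangle=\langle S_Bg,g\rangle,\quad
\langle S_Rg,g\rangle\le C\epsilon\langle S_Bg,g\rangle\qquad\forall g\in V_-.\label{minus}
\end{gather}
\end{lemma}

\begin{proof}
Take $L_0\ge16$, so that $\ell\ge4$. At each cross point $c$ choose one of the two black squares, and put $r=|x-c|$ and $t=\log(r/h)$. For $i=1,\dots,m$ let
\[
t_i=(4i-2)\ell,\qquad f_i=(\ell-|t-t_i|)_+ .
\]
Let $v_{c,i}$ equal $I_hf_i$ on the chosen square and zero on the other black squares. On a fine triangle that meets the support of $f_i$, the variable $t$ varies by less than $1$. Hence, on the chosen square, $|v_{c,i}-f_i|\le1$, $|\nabla v_{c,i}|\le C/r$, and $v_{c,i}$ is supported in $|t-t_i|\le\ell+1$. There $h<r\le H\exp(1-\ell)<H/2$. In particular, the supports of the $v_{c,i}$ are disjoint.

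Let $V_+$ consist of the traces $g$ of the sums $\sum\alpha_{c,i}v_{c,i}$, with $|g|_*^2=\sum\alpha_{c,i}^2$. The first and third estimates in \eqref{plus} follow from $|v_{c,i}|_{1,\Omega_B}^2\le C\ell$ and $\|v_{c,i}\|_{0,\Gamma}^2\le2\ell^2H\exp(1-\ell)\le C$. For the second, consider a red square at $c$ and the range $|t-t_i|\le\ell/2$. On one side of the square $|g|\ge|\alpha_{c,i}|\ell/4$, and on the other $g=0$. This remains true if the values at the cross points are changed. By the Cauchy-Schwarz inequality on circular arcs, any extension has energy at least $\frac2\pi\nu_R\,\ell\,(\alpha_{c,i}\ell/4)^2$ in this part of the red square. These parts are disjoint, and we sum over $c$ and $i$.

To construct $V_-$, associate with $g\in V_\Delta$ a function $v\in W$ that minimizes $a_2(v,v)$ subject to $\pi_\Delta v=g$. Its restriction to $\Omega_B$ is unique and linear in $g$. Require that $v$ vanish at the cross points and be annihilated by all the sets $\mathcal L_e$. These are at most $CNL$ linear conditions on $g$. They imply $\pi_\Gamma v=g$, which gives the equality in \eqref{minus}. Since $\langle S_Rg,g\rangle=\delta_1(v)$, the inequality follows from \eqref{defect} and Lemma \ref{whitney}. Finally, $\dim V_\Delta\ge N(\exp L-1)\ge CNL+mN$ if $L_0$ is large enough.
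\end{proof}

Below, the constant $L_0$ is enlarged when necessary.

\begin{theorem}\label{lower}
On the square checkerboard, let $m\ge1$ be an integer and $L\ge L_0m$. If $P$ is symmetric positive definite on $V_\Delta$ and $P^{-1}-\widetilde S_B^{-1}$ has rank less than $mN$, then
\[
\kappa(P^{-1}\widetilde S)\ge1+C^{-1}\epsilon\,(L/m)^2 .
\]
The same holds with $V_\Gamma,S,S_B$ in place of $V_\Delta,\widetilde S,\widetilde S_B$.
\end{theorem}

\begin{proof}
The operator $P-\widetilde S_B=P(\widetilde S_B^{-1}-P^{-1})\widetilde S_B$ has rank less than $mN$. Its kernel therefore contains nonzero vectors $g_\pm\in V_\pm$. As quadratic forms on $V_\Delta$, we have $\widetilde S_R+\widetilde S_B\le\widetilde S\le S$ and $\widetilde S_B\le S_B$. By Lemma \ref{spaces}, the quotient $\langle\widetilde Sg,g\rangle/\langle Pg,g\rangle$ is at least $1+C^{-1}\epsilon\ell^2$ at $g_+$ and at most $1+C\epsilon$ at $g_-$. For $L_0$ large enough,
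\[
\kappa(P^{-1}\widetilde S)\ge\frac{1+C^{-1}\epsilon\ell^2}{1+C\epsilon}\ge1+\epsilon\,\frac{C^{-1}\ell^2-C}{1+C},
\]
and the claim follows. The proof for $S$ is the same, because $S_R\ge\widetilde S_R$ on $V_\Delta$.
\end{proof}

\begin{remark}
The choice $P=\widetilde S_B$ shows that the first bound in \eqref{old} is sharp. Balancing with a coarse space of dimension $k$ changes the preconditioner by an operator of rank at most $2k$. So balancing with a bounded number of coarse functions per cross point, as in \cite{LMWX}, cannot remove the logarithm by itself.
\end{remark}

For the R-R algorithm we use three known inequalities between operators on $V_\Gamma$:
\begin{equation}\label{known}
S_R\le C\epsilon(1+L)^2S_B,\qquad S\le C\nu_Bh^{-1}I,\qquad \nu_RH\,I\le C(S_R+\epsilon S_B).
\end{equation}
The first is derived from \cite{Widlund} in the proof of \cite[Theorem 4.1]{NX}. The second is the inverse inequality. The third follows from the trace and Friedrichs inequalities, see the proof of \cite[Theorem 4.2]{NX}. Hence there is a constant $C_1$ such that $\gamma_R\ge C_1\nu_B/h$ and $0<\gamma_B\le\nu_RH/C_1$ imply
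\begin{equation}\label{par}
2S\le\gamma_RI,\qquad 2\gamma_BI\le S_R+\epsilon S_B.
\end{equation}
These are the parameter scalings used in \cite{NX}.

\begin{theorem}\label{rr}
On the square checkerboard, let $\gamma_R\ge C_1\nu_B/h$ and $0<\gamma_B\le\nu_RH/C_1$. Then
\[
\kappa(P_{RR}^{-1}G)\le1+C\epsilon(1+L)^2 .
\]
If $L\ge L_0$, then also $\kappa(P_{RR}^{-1}G)\ge1+C^{-1}\epsilon L^2$.
\end{theorem}

\begin{proof}
Let $\widehat G$ and $\widehat P$ be $G$ and $P_{RR}$ multiplied by $\gamma_R^2/(\gamma_R+\gamma_B)$. From \eqref{defG},
\begin{equation}\label{Ghat}
\widehat G=\gamma_R^2\big((\gamma_RI-S_B)^{-1}-(\gamma_RI+S_R)^{-1}\big)=\widehat S_B+\widehat S_R,\qquad
\widehat P=\widehat S_B+\widehat\gamma I,
\end{equation}
where
\[
\widehat S_B=S_B(I-S_B/\gamma_R)^{-1},\qquad
\widehat S_R=S_R(I+S_R/\gamma_R)^{-1},\qquad
\widehat\gamma=\frac{\gamma_R\gamma_B}{\gamma_R+\gamma_B}\le\gamma_B.
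\]
By \eqref{par}, $S_B\le\widehat S_B\le2S_B$ and $\frac12S_R\le\widehat S_R\le S_R$. Together with \eqref{par} and \eqref{known}, this gives
\[
\widehat P\le\widehat S_B+\tfrac12S_R+\tfrac\epsilon2S_B\le(1+\epsilon)\widehat G,\qquad
\widehat G\le\widehat S_B+S_R\le\big(1+C\epsilon(1+L)^2\big)\widehat P.
\]
This proves the upper bound.

For the lower bound use Lemma \ref{spaces} with $m=1$. If $g\in V_+$ and $|g|_*=1$, then
\[
\langle\widehat Pg,g\rangle\le C\nu_B\ell,\qquad
\langle(\widehat G-\widehat P)g,g\rangle\ge C^{-1}\nu_R\ell^3-C\nu_R .
\]
If $g\in V_-$, then $\langle\widehat Gg,g\rangle\le(1+C\epsilon)\langle\widehat Pg,g\rangle$. We conclude as in Theorem \ref{lower}.
\end{proof}

The upper bound uses only \eqref{known}, so it also holds for the other red-black partitions considered in \cite{NX}.

\section{The corrected algorithms for many subdomains}

We return to the general setting of Section 2. Until Theorem \ref{main3} we take $d=2$, except in Lemma \ref{bal}, which is purely algebraic.

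\subsection{Preconditioned systems}

Let $c\in\Cc$. The interface edges ending at $c$ divide the union of the coarse triangles containing $c$ into \emph{sectors}. The number of sectors at $c$ is bounded. A sector $\Sigma$ has one colour, and two \emph{sides}, namely the coarse edges ending at $c$ that bound it. A side is a \emph{Neumann side} of $\Sigma$ if the sector across it has a lower colour. Otherwise it lies on $\partial\Omega$ or faces a higher colour, and we call it a \emph{Dirichlet side}. A sector with two Neumann sides is \emph{floating}. We assume that
\begin{equation}\label{B}
\sup_\Sigma\nu\le\Lambda\inf_\Sigma\nu\qquad\text{for every sector }\Sigma.
\end{equation}
This holds if $\nu$ varies by at most the factor $\Lambda$ in each subdomain. We write $\nu_\Sigma=\inf_\Sigma\nu$ and $a_\Sigma(u,v)=\int_\Sigma\nu\nabla u\cdot\nabla v$.

Let $R_c$ be one third of the smallest distance from $c$ to the opposite edge of a coarse triangle containing $c$. The \emph{patch} $\omega_c$ is the part of these triangles where $|x-c|<R_c$. Different patches are disjoint. Set
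\[
V_c=\{v\in W:\ v=0\text{ outside }\omega_c\}.
\]
For each floating sector $\Sigma$ at $c$, define one more coarse function
\[
\psi_\Sigma=BF_\Sigma,\qquad F_\Sigma(v)=a_\Sigma(v,\varphi_c).
\]
The number $F_\Sigma(v)$ is the discrete flux of $v$ through the tip of $\Sigma$. In Algorithm \ref{corr} we choose
\begin{equation}\label{V0}
V_0=V_H+\sum_{c\in\Cc}V_c,\qquad V_H=Z+\operatorname{span}\{\psi_\Sigma:\ \Sigma\text{ floating}\}.
\end{equation}
As shown in Section 4.3, only $V_H$ gives rise to a global problem. The preconditioners for $A$, $S$ and $\widetilde S$ are
\[
M,\qquad M_\Gamma=\pi_\Gamma M\pi_\Gamma',\qquad M_\Delta=\pi_\Delta M\pi_\Delta',
\]
where the prime denotes the adjoint. For $p=2$, we precondition the R-R operator $G$ by
\[
M_{RR}=XM_\Gamma X-\gamma_R^{-1}X,\qquad X=I+\gamma_R^{-1}S_R .
\]
Here the corrected D-N solve takes the place of the black Robin solve in $P_{RR}^{-1}$.

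\subsection{Condition number estimate}

We begin with a version of the usual balancing argument. Let
\[
W_*=\{w\in W_\Delta:\ b(w,v)=0\ \ \forall v\in V_0\}.
\]

\begin{lemma}\label{bal}
Let $Z\subset V_0\subset W$ and $\mu\ge1$. If $a(w,w)\le\mu\,b(w,w)$ for all $w\in W_*$, then the eigenvalues of $MA$ lie in $[1,\mu]$.
\end{lemma}

\begin{proof}
Let $P_0=Q_0A$ be the $a$-orthogonal projection onto $V_0$. The operator $MA=P_0+(I-P_0)BA(I-P_0)$ is $a$-selfadjoint and is the identity on $V_0$. Let $u$ be $a$-orthogonal to $V_0$, and put $w=BAu$. The identity $b(w,v)=a(u,v)$ holds for $v\in W_\Delta$ by \eqref{BF}, and for $v\in Z$ because both sides vanish. So it holds on $W$. Hence $w\in W_*$ and $a(MAu,u)=a(w,u)=b(w,w)$. Since $b\le a$,
\[
a(u,u)=b(w,u)\le b(w,w)^{1/2}a(u,u)^{1/2},\qquad
b(w,w)=a(u,w)\le a(u,u)^{1/2}\big(\mu\,b(w,w)\big)^{1/2}.
\]
Thus $a(u,u)\le a(MAu,u)\le\mu\,a(u,u)$.
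\end{proof}

Now let $V_0$ be given by \eqref{V0}, and fix $w\in W_*$ and $c\in\Cc$. Since $F_\Sigma(w)=b(\psi_\Sigma,w)$, we have
\begin{equation}\label{orth}
b(w,v)=0\quad\forall v\in V_c,\qquad a_\Sigma(w,\varphi_c)=0\quad\text{for every floating sector $\Sigma$ at $c$}.
\end{equation}
We shall derive a Hardy inequality from these two properties. Put
\[
b_c=\sum_j\int_{\omega_c\cap\Omega_j}\nu|\nabla\Pi_jw|^2,\qquad\text{so that}\qquad\sum_{c\in\Cc}b_c\le b(w,w).
\]

First we collect some facts about the mesh near $c$. Write $r=|x-c|$ and $\Sigma(t)=\Sigma\cap\{r<t\}$. For $t\le R_c$ this is a circular sector whose angle is bounded below. Stretching the angle shows that the scaled Poincar\'e inequality holds with a uniform constant on such sets, and on annular sectors with a fixed ratio of radii. It also holds on $\Sigma$, which is a chain of a bounded number of coarse triangles.

Let $h_c$ be the largest diameter of a fine triangle containing $c$. By shape regularity there is a constant $\beta\ge1$ with two properties. The fine triangles containing $c$ cover every $\Sigma(h_c/\beta)$, and every other fine triangle $\tau$ in a sector at $c$ satisfies $\max_\tau r\le\beta\min_\tau r$. Put $q=2\beta^2$. If $v$ is a finite element function on $\Sigma$ with $v(c)=0$, then
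\begin{align}
\|v/r\|_{0,\Sigma(t)}&\le C|v|_{1,\Sigma(t)}\qquad\text{for }t\le\min\{R_c,q^2h_c\},\label{H1}\\
\|v/r\|_{0,\Sigma}&\le C\big(|v|_{1,\Sigma}+\|v/r\|_{0,\Sigma(R_c)}\big).\label{H2}
\end{align}
Indeed, $|v|\le r|\nabla v|$ on $\Sigma(h_c/\beta)$. For $h_c/\beta\le t\le q^2h_c$, the Poincar\'e inequality gives $\|v\|_{0,\Sigma(t)}\le C(t|v|_{1,\Sigma(t)}+\|v\|_{0,\Sigma(h_c/\beta)})$, and \eqref{H1} follows. The same argument for the pair $\Sigma(R_c)\subset\Sigma$ gives \eqref{H2}.

Suppose now that $R_c\ge q^2h_c$. Define $n\ge2$ by $h_c\le q^{-n}R_c<qh_c$, and set
\[
r_k=q^{-k}R_c\quad(0\le k\le n),\qquad r_{n+1}=0,\qquad D_k=\{r_{k+1}\le r\le r_k\}.
\]
On the coarse triangles containing $c$ there are finite element functions $\eta_0,\dots,\eta_n$, with values in $[0,1]$, such that
\begin{equation}\label{cut}
\begin{gathered}
\eta_k=1\text{ for }r\le r_{k+1},\qquad\eta_k=0\text{ for }r\ge r_k,\qquad|\nabla\eta_k|\le C/r_k,\\
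\eta_k\text{ is constant on every fine triangle not contained in }D_k.
\end{gathered}
\end{equation}
We take $\eta_n=\varphi_c$. For $k<n$ we interpolate the radial function that is $1$ for $r\le\beta r_{k+1}$, is $0$ for $r\ge r_k/\beta=2\beta r_{k+1}$, and is linear in $r$ in between. A fine triangle meeting $\{r\le r_{k+1}\}$ lies in the first of these regions, and one meeting $\{r\ge r_k\}$ lies in the second. This gives \eqref{cut}. We also use the standard estimate, for linear functions $\eta,v$ on a fine triangle $\tau$,
\begin{equation}\label{prod}
|I_h(\eta v)|_{1,\tau}\le C\big(\|\eta\|_{\infty,\tau}|v|_{1,\tau}+\|\nabla\eta\|_{\infty,\tau}\|v\|_{0,\tau}\big).
\end{equation}
On triangles where $\eta$ is constant we use $I_h(\eta v)=\eta v$ instead.

For a sector $\Sigma$ of colour $j$ at $c$, define
\[
v_\Sigma=\begin{cases}w&\text{if $\Sigma$ is floating},\\ \Pi_jw&\text{otherwise},\end{cases}
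\qquad E_k(\Sigma)=\int_{\Sigma(r_k)}\nu|\nabla v_\Sigma|^2 .
\]
The function $v_\Sigma$ vanishes at $c$ and on the Dirichlet sides of $\Sigma$.

\begin{lemma}\label{decay}
Assume \eqref{A}, \eqref{B}, \eqref{orth} and $R_c\ge q^2h_c$. There is $\theta\in(0,1)$, depending only on shape regularity and $\Lambda$, such that for every sector $\Sigma$ at $c$,
\[
E_k(\Sigma)\le C\theta^k\big(b_c+E_0(\Sigma)\big),\qquad0\le k\le n.
\]
\end{lemma}

\begin{proof}
We treat the sectors at $c$ in order of increasing colour. Their number is bounded, so $C$ and $\theta<1$ may be increased at each stage. Let $\Sigma$ have colour $j$, and write $v=v_\Sigma$ and $E_k=E_k(\Sigma)$. If $e$ is a Neumann side of $\Sigma$, the sector $\Sigma_e$ across $e$ has a lower colour and is not floating. Thus $E_0(\Sigma_e)\le b_c$, and the induction hypothesis gives
\begin{equation}\label{ind}
E_k(\Sigma_e)\le C\theta^kb_c,\qquad0\le k\le n.
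\end{equation}
If $\Sigma$ has no Neumann side, the sums over $e$ below are empty and no hypothesis is needed.

Let $m_k$ be the mean of $v$ over $\Sigma\cap D_k$ if $\Sigma$ is floating, and let $m_k=0$ otherwise. In the first case we use the Poincar\'e inequality. In the second we integrate along circular arcs from a Dirichlet side. In both cases
\begin{equation}\label{means}
\|v-m_k\|_{0,\Sigma\cap D_k}\le Cr_k|v|_{1,\Sigma\cap D_k}\quad(k\le n),\qquad
|m_k-m_{k+1}|\le C|v|_{1,\Sigma(r_k)}\quad(k<n).
\end{equation}

\emph{Step 1: splitting a test function.} Fix $1\le k<n$. On $\Sigma$ define
\[
z=I_h\big(\eta_k(v-m_k)\big),\qquad z_l=I_h\big((\eta_l-\eta_{l+1})(v-m_k)\big)\quad(k\le l<n).
\]
Since $\eta_n=\varphi_c$ and $v(c)=0$, we have $z=\sum_lz_l-m_k\varphi_c$. Moreover $m_ka_\Sigma(v,\varphi_c)=0$, by the flux condition in \eqref{orth} if $\Sigma$ is floating and because $m_k=0$ otherwise. Therefore
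\begin{equation}\label{split}
a_\Sigma(v,z)=\sum_{l=k}^{n-1}a_\Sigma(v,z_l).
\end{equation}
Each $z_l$ vanishes at $c$, on the Dirichlet sides, and outside $D_l\cup D_{l+1}$. By \eqref{cut}, \eqref{prod} and \eqref{means},
\[
|z_l|_{1,\Sigma}\le C\big(|v|_{1,\Sigma(r_l)}+r_l^{-1}\|v-m_k\|_{0,\Sigma\cap(D_l\cup D_{l+1})}\big)\le C(l-k+1)|v|_{1,\Sigma(r_k)}.
\]
Also $\|z_l/r\|_{0,\Sigma}\le C|z_l|_{1,\Sigma}$. For $l\le n-2$ this is the Friedrichs inequality, because $z_l$ is supported in $q^{-2}r_l\le r\le r_l$. For $l=n-1$ it is \eqref{H1}.

\emph{Step 2: using the patch equation.} For each Neumann side $e$, define on $K_e^-$
\[
y_e=I_h(\eta_{l-1}T_ez_l).
\]
This function equals $z_l$ on $e$. It vanishes on the other two edges of $K_e^-$ and for $r\ge r_{l-1}$. Since $T_ez_l$ vanishes on the second edge through $c$, integration along arcs gives $\|T_ez_l\|_{0,K_e^-\cap D_{l-1}}\le Cr_{l-1}|T_ez_l|_{1,K_e^-}$. On the support of $z_l$ we have $\rho_e=r$. So \eqref{prod}, Lemma \ref{ext} and Step 1 yield
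\[
|y_e|_{1,K_e^-}\le C|T_ez_l|_{1,K_e^-}\le C(l-k+1)|v|_{1,\Sigma(r_k)}.
\]
Extend each $y_e$ by zero. The function that equals $z_l$ on $\Sigma$ and $\sum_ey_e$ outside $\Sigma$ is continuous and belongs to $V_c$. By \eqref{orth} and \eqref{defb},
\[
a_\Sigma(\Pi_jw,z_l)+\sum_e\int_{K_e^-}\nu\nabla v_{\Sigma_e}\cdot\nabla y_e=0.
\]
The extension of $z_l$ by zero to $\Omega_j$ lies in $W_j$, so $a_\Sigma(\Pi_jw,z_l)=a_\Sigma(w,z_l)$. The first term therefore equals $a_\Sigma(v,z_l)$, whether or not $\Sigma$ is floating. By \eqref{A} and \eqref{B}, $\nu\le\Lambda\nu_\Sigma$ on $K_e^-$. The Cauchy-Schwarz inequality and \eqref{ind}, with index $l-1$, now give
\[
|a_\Sigma(v,z_l)|\le C(l-k+1)\big(\theta^lb_cE_k\big)^{1/2}.
\]
Summing over $l$ in \eqref{split}, we obtain
\begin{equation}\label{rhs}
|a_\Sigma(v,z)|\le C\big(\theta^kb_cE_k\big)^{1/2}.
\end{equation}

\emph{Step 3: filling the hole.} We have $\nabla z=\nabla v$ on $\Sigma(r_{k+1})$, and $z=0$ for $r\ge r_k$. By \eqref{cut}, \eqref{prod} and \eqref{means}, $|z|_{1,\Sigma\cap D_k}\le C|v|_{1,\Sigma\cap D_k}$. With \eqref{B} this gives, for some constant $C_2$,
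\[
a_\Sigma(v,z)\ge E_{k+1}-C_2(E_k-E_{k+1}).
\]
By \eqref{rhs} and Young's inequality,
\[
(C_2+1)E_{k+1}\le(C_2+\tfrac12)E_k+C\theta^kb_c,\qquad1\le k<n.
\]
We iterate, starting from $E_1\le E_0$. The assertion follows with $\theta$ replaced by any fixed number below $1$ that exceeds both $\theta$ and $(C_2+\frac12)/(C_2+1)$.
\end{proof}

\begin{lemma}\label{hardy}
Assume \eqref{A}, \eqref{B} and \eqref{orth}. For every sector $\Sigma$ at $c$,
\[
\int_\Sigma\nu\,\frac{w^2}{r^2}\le C\Big(b_c+\sum_{\Sigma'}a_{\Sigma'}(w,w)\Big),
\]
where $\Sigma'$ runs over the sectors at $c$ whose colour is at least that of $\Sigma$.
\end{lemma}

\begin{proof}
By \eqref{H2} and \eqref{B} it suffices to estimate $\nu_\Sigma\|w/r\|_{0,\Sigma(R_c)}^2$. If $R_c<q^2h_c$, we use \eqref{H1}. Otherwise there are three cases.

Let $\Sigma$ be floating, so that $v_\Sigma=w$. By \eqref{H1}, $|m_n|\le C\|w/r\|_{0,\Sigma(r_n)}\le C|w|_{1,\Sigma(r_n)}$. Then \eqref{means} and Lemma \ref{decay} give
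\[
\nu_\Sigma^{1/2}|m_k|\le C\sum_{l=k}^nE_l(\Sigma)^{1/2}\le C\theta^{k/2}\big(b_c+E_0(\Sigma)\big)^{1/2}.
\]
We apply \eqref{means} on $D_0,\dots,D_{n-1}$ and \eqref{H1} on $D_n$, and find
\[
\nu_\Sigma\|w/r\|_{0,\Sigma(R_c)}^2\le C\sum_{k=0}^n\big(E_k(\Sigma)+\nu_\Sigma m_k^2\big)\le C\big(b_c+a_\Sigma(w,w)\big).
\]

If $\Sigma$ has a side on $\partial\Omega$, then $w$ vanishes there, and integration along arcs gives $\|w/r\|_{0,\Sigma(R_c)}\le C|w|_{1,\Sigma}$.

In the remaining case, $\Sigma$ shares a side with a sector $\Sigma'$ of higher colour. The one-dimensional Poincar\'e inequality on the arcs passing through both sectors gives
\[
\|w/r\|_{0,\Sigma(R_c)}^2\le C\big(\|w/r\|_{0,\Sigma'(R_c)}^2+|w|_{1,\Sigma}^2+|w|_{1,\Sigma'}^2\big).
\]
By \eqref{A} and \eqref{B}, $\nu_\Sigma\le\Lambda\nu_{\Sigma'}$. So the claim for $\Sigma$ follows from the claim for $\Sigma'$. The colour increases at each such step, and one of the first two cases is reached after a bounded number of steps.
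\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $d=2$, assume \eqref{A} and \eqref{B}, and let $V_0$ be given by \eqref{V0}. There are constants $C$ and $\epsilon_0>0$, depending only on $\Lambda$ and on the shape regularity of $\mathcal T_H$ and $\mathcal T_h$, such that the eigenvalues of $MA$ lie in $[1,\mu]$, where
\begin{equation}\label{mu}
\mu\le(1+C\epsilon)^{p-1}\quad\text{for }\epsilon\le1,\qquad\quad
\mu\le1+C\epsilon\quad\text{for }\epsilon\le\epsilon_0\text{ and every }p.
\end{equation}
In particular, for a red-black partition, $\kappa(MA)\le1+C\epsilon$ for all $\epsilon\le1$.
\end{theorem}

\begin{proof}
Let $w\in W_*$ and write $\delta_j=\delta_j(w)$. Consider an edge $e$ in the sum \eqref{defect}, with endpoints $c$ and $c'$. Then $\rho_e^{-2}\le|x-c|^{-2}+|x-c'|^{-2}$, and at each endpoint $K_e^+$ lies in a sector of colour greater than $j$. Lemma \ref{hardy} therefore gives
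\[
\delta_j\le C\epsilon\sum_{c\in\Cc\cap\overline\Omega_j}\Big(b_c+\sum_{\Sigma\text{ at $c$ of colour}>j}a_\Sigma(w,w)\Big).
\]
A coarse triangle lies in at most three sectors, a vertex meets a bounded number of colours, and $\sum_cb_c\le b(w,w)\le a(w,w)$. Hence, for some constant $C_3$,
\begin{equation}\label{two}
\delta_j\le C_3\epsilon\Big(b(w,w)+\sum_{i>j}a_i(w,w)\Big),\qquad
\sum_j\delta_j\le C_3\epsilon\,a(w,w).
\end{equation}

Put $s_j=b(w,w)+\sum_{i\ge j}\delta_i$. Then $s_1=a(w,w)$ by \eqref{pyth}, and $s_p=b(w,w)$ because $w|_{\Omega_p}\in W_p$. Since $\sum_{i>j}a_i(w,w)\le s_{j+1}$, the first inequality in \eqref{two} gives $s_j\le(1+2C_3\epsilon)s_{j+1}$. Thus
\[
a(w,w)\le(1+2C_3\epsilon)^{p-1}b(w,w).
\]
If $\epsilon\le\epsilon_0=1/(2C_3)$, the second inequality in \eqref{two} and \eqref{pyth} give
\[
a(w,w)\le(1-C_3\epsilon)^{-1}b(w,w)\le(1+2C_3\epsilon)\,b(w,w).
\]
Lemma \ref{bal} completes the proof.
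\end{proof}

With a larger coarse space we can dispense with the patches, with \eqref{B}, and with the restriction to the plane.

\begin{theorem}\label{main3}
Let $d\in\{2,3\}$ and assume \eqref{A}. Let $\mathcal T_h$ be quasi-uniform on each coarse element, and let $H/h$ be the largest ratio of the diameter of a coarse element to the fine mesh size in it. In Algorithm \ref{corr} choose
\[
V_0=Z+\operatorname{span}\{BF:\ F\in\mathcal L_e,\ e\text{ an interface face}\}.
\]
Then the eigenvalues of $MA$ lie in $[1,\mu]$ with $\mu$ as in \eqref{mu}, where $C$ and $\epsilon_0$ depend only on the shape regularity and quasi-uniformity constants. The dimension of $V_0$ per interface face is at most $C(1+\log(H/h))$ if $d=2$, and at most $CH/h$ if $d=3$.
\end{theorem}

\begin{proof}
For $w\in W_*$ and $F\in\mathcal L_e$ we have $F(w)=b(BF,w)=0$. By \eqref{defect} and Lemma \ref{whitney},
\[
\delta_j(w)\le C\epsilon\sum_{e:\,K_e^-\text{ has colour }j}\int_{K_e^+}\nu|\nabla w|^2 .
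\]
This implies \eqref{two}, and we conclude as before. The dimension bound follows from Lemma \ref{whitney}, since $\partial e$ contains two nodes if $d=2$ and at most $CH/h$ nodes if $d=3$.
\end{proof}

The bounds carry over to the interface systems that appear in \eqref{old}.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main} or of Theorem \ref{main3}, and with the corresponding operator $M$,
\[
\kappa(M_\Delta\widetilde S)\le\mu,\qquad\kappa(M_\Gamma S)\le\mu .
\]
If moreover $p=2$, $\gamma_RI\ge2S$ and $\gamma_B>0$, then $M_{RR}$ is symmetric positive definite and
\[
\kappa(M_{RR}G)\le2\mu-1\le1+C\epsilon.
\]
\end{corollary}

\begin{proof}
We have $A^{-1}\le M\le\mu A^{-1}$. The definitions of the Schur complements give $S^{-1}=\pi_\Gamma A^{-1}\pi_\Gamma'$ and $\widetilde S^{-1}=\pi_\Delta A^{-1}\pi_\Delta'$. Hence $S^{-1}\le M_\Gamma\le\mu S^{-1}$ and $\widetilde S^{-1}\le M_\Delta\le\mu\widetilde S^{-1}$.

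The first identity in \eqref{Ghat} is algebraic and holds for every red-black partition. Since $\gamma_RI-S_B=\gamma_RX-S$, it gives
\[
\widehat G^{-1}=\gamma_R^{-2}(\gamma_RI+S_R)S^{-1}(\gamma_RI-S_B)=XS^{-1}X-\gamma_R^{-1}X.
\]
Now $\gamma_R^{-1}X\le\gamma_R^{-1}X^2\le\frac12XS^{-1}X$, so $XS^{-1}X\le2\widehat G^{-1}$. Therefore
\[
0\le M_{RR}-\widehat G^{-1}=X(M_\Gamma-S^{-1})X\le2(\mu-1)\widehat G^{-1}.\qedhere
\]
\end{proof}

\begin{remark}
The stationary iteration $u\mapsto u+M(F-Au)$ multiplies the energy norm of the error by at most $\mu-1$. Under the assumptions of either theorem, with $p=2$ or $\epsilon\le\epsilon_0$, this factor is at most $C\epsilon$. So the rate that \cite{NX} obtained for two subdomains is reached with any number of subdomains, uniformly in the mesh size.
\end{remark}

\subsection{Implementation of the algorithms}

Consider the space \eqref{V0}, and let $Q_c$ be the Galerkin solver on $V_c$. The patches are disjoint, so the spaces $V_c$ are mutually $a$-orthogonal. In a setup phase, replace each generator $\psi$ of $V_H$ by
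\[
\widehat\psi=\psi-\sum_{c\in\Cc}Q_cA\psi .
\]
Let $\widehat V_H$ be the span of these functions and $\widehat Q_H$ its Galerkin solver. Then $V_0$ is the $a$-orthogonal sum of $\widehat V_H$ and the $V_c$, and so
\[
Q_0=\widehat Q_H+\sum_{c\in\Cc}Q_c .
\]
If the functions $\widehat\psi$ are linearly dependent, the coarse system is singular but consistent, and each of its solutions defines the same function.

One application of $M$ thus requires at most two solves on each subdomain, two on each patch, and two coarse solves. The patch problems are independent of each other and of the coarse problem. There is one coarse unknown for each vertex in $\Cc\setminus\partial\Omega$ and one for each floating sector. On the square checkerboard this makes three per cross point, compared with one in \cite{NX}. None of these counts depends on $h$ or $\epsilon$. There is no conflict with Theorem \ref{lower}, since the patch solves form a correction whose rank grows with $H/h$.

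The sweep passes through the colours in order, and the support of a coarse function grows by at most one layer of subdomains at each stage. If $p$ is bounded and each subdomain consists of a bounded number of coarse triangles, the sweep has a bounded number of parallel stages and the coarse matrix has a bounded number of nonzero entries per row. Otherwise Theorem \ref{main} still holds, but these two properties may be lost.

In Theorem \ref{main3} the whole space $V_0$ is treated as a coarse space. For $d=3$, its dimension per interface face is of the same order as the number of nodes on the boundary of that face. We have not obtained a three-dimensional method with a bounded number of coarse unknowns per subdomain.

\end{document}
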